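# A Short Proof of Strong Convergence of an Inertial Extragradient Method for Strongly Pseudomonotone, Lipschitz-Type Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Rehman, Kumam, Argyros, Deebani and Kumam for the extragradient method with summable inertial terms and vanishing, non-summable stepsizes. The equilibrium problem is assumed to have a solution. Its bifunction is strongly pseudomonotone and convex in the second variable on the feasible set, and satisfies a Lipschitz-type inequality at the extrapolated points. The proof compares three values of one strongly convex function. It uses no subgradients, normal cones or auxiliary lemmas on sequences, needs no convexity of the first subproblem, and gives an explicit error bound. An example shows that it is not enough to assume the Lipschitz-type inequality on the feasible set alone.

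**Keywords:** equilibrium problem; inertial extragradient method; strong pseudomonotonicity; Lipschitz-type condition; strong convergence

## 1. Introduction

Throughout, $E$ is a real Hilbert space, $C\subset E$ is nonempty, closed and convex, and $f:E\times E\to\mathbb R$ is a bifunction. The equilibrium problem of Blum and Oettli [1] asks for a point

$$u^*\in C\quad\text{with}\quad f(u^*,y)\ge 0\quad\text{for all } y\in C. \tag{1}$$

Its solution set is denoted by $EP(f,C)$.

Korpelevich's extragradient method [2] was carried over to (1) by Flåm and Antipin [3] and by Quoc, Muu and Nguyen [4], the latter under Mastroeni's Lipschitz-type condition [5]. For strongly pseudomonotone problems, vanishing non-summable stepsizes remove the need to know the constants of the problem. See Khanh and Vuong [6] and Khanh [7] for variational inequalities, and Hieu [8] for (1). Building on [8] and on Vinh and Muu [9], Rehman et al. [10, Theorem 1] added a summable inertial term and proved strong convergence.

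Their proof takes the customary route. It derives an optimality condition for each of the two subproblems and combines them into a Fejér-type estimate. It then shows that the distances to the solution converge, that the residuals vanish, and that a weighted series is finite, which forces the limit of the distances to be zero.

The second half of that argument can be shortened with two known ideas.

- Under strong monotonicity or pseudomonotonicity, the Fejér-type estimate yields a contraction. For strongly monotone operators see, for example, [11, Lemma D.2] and [12]. Related rates under strong pseudomonotonicity appear in [13,14].
- Inertia can be treated as a summable perturbation, as in Dong, Gibali, Jiang and Tang [15].

We use both ideas, and we also simplify the first half, which they leave in place. No optimality condition is derived for the first subproblem. We use only that its solution has an objective value no larger than that of the next iterate. The contraction then follows from two chains of inequalities for the objective of the second subproblem. As a result, the proof needs fewer hypotheses than the customary one, which requires $f(x,\cdot)$ to be convex at extrapolated points $x$ outside $C$.

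Like [10], we assume that a solution exists, and we apply the Lipschitz-type inequality at the extrapolated points.

Section 2 contains the definitions and one elementary lemma. Section 3 proves the theorem, and Section 4 specializes it to variational inequalities. Section 5 shows that convergence can fail if the Lipschitz-type inequality holds only on $C$.

## 2. Background

**Definition 1.** Let $D\subset E$ and $\gamma,c_1,c_2>0$. The bifunction $f$ is

(i) *strongly pseudomonotone on $C$* with modulus $\gamma$ if, for all $x,y\in C$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2;$$

(ii) *of Lipschitz type on $(D,C)$* with constants $c_1,c_2$ if, for all $x\in D$ and $y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

Under (i), problem (1) has at most one solution, since two solutions $x,y$ satisfy $0\le f(y,x)\le-\gamma\|x-y\|^2$.

Our only tool is the classical three-point inequality (see, e.g., [16]).

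**Lemma 1.** *Let $g:C\to\mathbb R$ be convex, let $w\in E$, and suppose that $u$ minimizes $\Phi=g+\|\cdot-w\|^2$ over $C$. Then*
$$\|y-u\|^2\le\Phi(y)-\Phi(u)\qquad\text{for all }y\in C.$$

**Proof.** For $0<t<1$, minimality of $u$, convexity of $g$ and expansion of the square give
$$\Phi(u)\le\Phi\big((1-t)u+ty\big)\le(1-t)\Phi(u)+t\Phi(y)-t(1-t)\|y-u\|^2.$$
Subtract $\Phi(u)$, divide by $t$, and let $t\to0$. $\square$

## 3. Convergence Analysis of the Algorithm

**Assumption 1.**

- $(f_1)$ $f(x,x)=0$ for $x\in C$, and $f$ is strongly pseudomonotone on $C$ with modulus $\gamma$.
- $(f_2)$ $f$ is of Lipschitz type on $(D,C)$ with constants $c_1,c_2$, where $D$ contains the points $w_n$ defined below (for instance, $D=E$).
- $(f_3)$ $f(x,\cdot)$ is convex on $C$ for each $x\in C$.

**Algorithm 1** ([10]).

*Initialization.* Take $u_{-1},u_0\in C$, $\theta\in[0,1)$, and numbers $\epsilon_n\ge0$, $\xi_n>0$ with
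$$\sum_{n=0}^\infty\epsilon_n<\infty,\qquad \xi_n\to0,\qquad \sum_{n=0}^\infty\xi_n=\infty. \tag{2}$$

*Iterative steps.* For $n\ge0$, take $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put $w_n=u_n+\theta_n(u_n-u_{n-1})$.

*Step 1.* Find
$$v_n\in\operatorname*{arg\,min}_{y\in C}\Big\{\xi_nf(w_n,y)+\tfrac12\|y-w_n\|^2\Big\},$$
and stop if $v_n=w_n$.

*Step 2.* Find
$$u_{n+1}\in\operatorname*{arg\,min}_{y\in C}\Big\{\xi_nf(v_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

**Remark 1.**

(i) The rule for $\theta_n$ is equivalent to the rule $0\le\theta_n\le\beta_n$ of [10]. We use only its consequence
$$\|w_n-u_n\|\le\epsilon_n. \tag{3}$$

(ii) In [10] the Lipschitz-type condition is defined on $C$, assumed without naming a set, and applied in inequality (17) there to $(w_n,v_n,u_{n+1})$, although $w_n$ may lie outside $C$. Condition $(f_2)$ makes this use explicit. By Example 1, the theorem is false if the condition is read as holding on $C$ only.

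(iii) As in [10], the results concern sequences generated by the algorithm, so the minimizers are taken as given. The subdifferentiability assumed in [10] is not needed for convergence.

We first justify the stopping test. This lemma is not used in the convergence proof.

**Lemma 2.** *Under $(f_1)$ and $(f_3)$, if $v_n=w_n$, then $w_n\in EP(f,C)$.*

**Proof.** Here $w_n\in C$, so Lemma 1 applies with $g=2\xi_nf(w_n,\cdot)$ and $u=w=w_n$. It gives $0\le2\xi_nf(w_n,y)$ for all $y\in C$. $\square$

The next lemma contains the whole analysis of one iteration.

**Lemma 3.** *Let Assumption 1 hold, let $u^*\in EP(f,C)$, and suppose that $6\xi_n\max\{c_1,c_2,\gamma\}\le1$. Then*
$$\|u_{n+1}-u^*\|^2\le(1-\gamma\xi_n)\|w_n-u^*\|^2\qquad\text{and}\qquad\|v_n-w_n\|^2\le2\|w_n-u^*\|^2.$$

**Proof.** Write $\xi,w,v,u$ for $\xi_n,w_n,v_n,u_{n+1}$, and put
$$\Phi(y)=2\xi f(v,y)+\|y-w\|^2.$$
Then $u$ minimizes $\Phi$ over $C$. Since $v\in C$, Lemma 1 applies to $\Phi$, and $\Phi(v)=\|v-w\|^2$.

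In Step 1, the objective value at $v$ is at most that at $u$. Using this fact, then $(f_2)$, then Lemma 1, we get
$$
\begin{aligned}
\Phi(v)-\Phi(u)&=\|v-w\|^2-\|u-w\|^2-2\xi f(v,u)\\
&\le2\xi\big[f(w,u)-f(w,v)-f(v,u)\big]\\
&\le\tfrac13\|v-w\|^2+\tfrac13\|v-u\|^2\\
&\le\tfrac13\Phi(v)+\tfrac13\big[\Phi(v)-\Phi(u)\big].
\end{aligned}\tag{4}
$$
Hence $\Phi(u)\ge\frac12\Phi(v)=\frac12\|v-w\|^2$.

Since $f(u^*,v)\ge0$, condition $(f_1)$ gives $f(v,u^*)\le-\gamma\|v-u^*\|^2$. By Lemma 1 again,
$$
\begin{aligned}
\|u-u^*\|^2&\le\Phi(u^*)-\Phi(u)\\
&\le\|w-u^*\|^2-2\gamma\xi\|v-u^*\|^2-\tfrac12\|v-w\|^2\\
&\le(1-\gamma\xi)\|w-u^*\|^2.
\end{aligned}\tag{5}
$$
The last step uses $2\gamma\xi\le\frac12$ and $\|w-u^*\|^2\le2\|v-u^*\|^2+2\|v-w\|^2$. This proves the first claim. The second holds because the middle line of (5) is nonnegative. $\square$

**Theorem 1** ([10, Theorem 1]). *Let Assumption 1 hold and let $u^*\in EP(f,C)$. If Algorithm 1 generates infinite sequences $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$, then all three converge strongly to $u^*$.*

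**Proof.** Put $d_n=\|u_n-u^*\|$. Since $\xi_n\to0$, Lemma 3 applies for all $n$ from some $n_0$ on. For these $n$, the inequality $1-t\le e^{-t}$ and (3) give
$$d_{n+1}\le e^{-\gamma\xi_n/2}\|w_n-u^*\|\le e^{-\gamma\xi_n/2}d_n+\epsilon_n.$$
By induction, for $n>m\ge n_0$,
$$d_n\le d_m\exp\Big(-\frac\gamma2\sum_{k=m}^{n-1}\xi_k\Big)+\sum_{k=m}^{n-1}\epsilon_k. \tag{6}$$
By (2), $\limsup_n d_n\le\sum_{k\ge m}\epsilon_k$, and the right side tends to $0$ as $m\to\infty$. Thus $u_n\to u^*$. Then $w_n\to u^*$ by (3), and $v_n\to u^*$ by the second inequality of Lemma 3. $\square$

For $\theta=0$ we have $w_n=u_n\in C$, so we may take $D=C$. This recovers the convergence result of Hieu [8].

**Corollary 1.** *Suppose that $f$ satisfies $(f_1)$ and $(f_3)$ and is of Lipschitz type on $(C,C)$, and let $u^*\in EP(f,C)$. Then infinite sequences $\{u_n\}$, $\{v_n\}$ generated by Algorithm 1 with $\theta=0$ converge strongly to $u^*$.*

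**Remark 2.** The conclusion of (4) can be written as $\Phi(v)-\min_C\Phi\le\frac12\|v-w\|^2$. This is a relative-error condition of the kind used by Solodov and Svaiter [17] for inexact proximal steps. The passage from the recursion for $d_n$ to its limit is the usual proof of a standard fact about sequences (cf. [18]).

## 4. Application to Variational Inequality Problems

For $G:E\to E$, let $VI(G,C)$ be the set of $u^*\in C$ with $\langle G(u^*),y-u^*\rangle\ge0$ for all $y\in C$. Let $P_C$ be the metric projection onto $C$. With the parameters and starting points of Algorithm 1, consider the iteration
$$w_n=u_n+\theta_n(u_n-u_{n-1}),\quad v_n=P_C\big(w_n-\xi_nG(w_n)\big),\quad u_{n+1}=P_C\big(w_n-\xi_nG(v_n)\big). \tag{7}$$

**Assumption 2.** There are $\gamma,L>0$ such that:

- $(G_1)$ for $x,y\in C$, $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),x-y\rangle\le-\gamma\|x-y\|^2$;
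- $(G_2)$ $\|G(x)-G(y)\|\le L\|x-y\|$ for $x\in D$ and $y\in C$, where $D$ contains every $w_n$.

**Corollary 2.** *Let Assumption 2 hold and let $u^*\in VI(G,C)$. Then the three sequences in (7) converge strongly to $u^*$.*

**Proof.** Put $f(x,y)=\langle G(x),y-x\rangle$. Completing the square turns Steps 1 and 2 into the projections in (7). Conditions $(f_1)$ and $(f_3)$ are immediate. For $x\in D$ and $y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)=\langle G(x)-G(y),z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2,$$
so $(f_2)$ holds. Now apply Theorem 1, whose proof does not use the stopping test. $\square$

## 5. A Counterexample

The following example shows that the requirement $w_n\in D$ in $(f_2)$ and $(G_2)$ cannot be replaced by the choice $D=C$.

**Example 1.** Let $E$ be the complex plane, viewed as $\mathbb R^2$, and let $C$ be the closed unit disc. Take $\xi_n=1/(n+1)$, $\epsilon_n=2^{-n}$ and $\theta_n=\theta=\frac12$. Define $u_n=\exp(i\,2^{-n-1})$ for $n\ge-1$, and for $n\ge0$ put
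$$w_n=u_n+\tfrac12(u_n-u_{n-1}),\qquad v_n=\frac{w_n-u_{n+1}}{\xi_n}.$$

The numbers $\delta_n=|u_n-u_{n-1}|=2\sin(2^{-n-2})$ are positive, strictly decreasing and at most $2^{-n-1}$. In particular, $\theta_n$ is admissible. Since $|w_n|^2=1+\frac34\delta_n^2$, the points $w_n$ are distinct and lie outside $C$. On the other hand, $v_n\in C$, because
$$|v_n|\le(n+1)\big(\tfrac12\delta_n+\delta_{n+1}\big)\le(n+1)2^{-n-1}\le1.$$

Define $G(w_n)=(w_n-v_n)/\xi_n$, and $G(x)=x$ at all other points. Let $f(x,y)=\langle G(x),y-x\rangle$. As $G$ is the identity on $C$, the bifunction $f$ satisfies $(f_1)$ with $\gamma=1$ and is of Lipschitz type on $(C,C)$ with $c_1=c_2=\frac12$. It is affine in $y$ for every $x\in E$, and $EP(f,C)=\{0\}$.

By construction,
$$w_n-\xi_nG(w_n)=v_n\in C,\qquad w_n-\xi_nG(v_n)=u_{n+1}\in C,\qquad v_n\ne w_n.$$
These sequences therefore form an infinite run of Algorithm 1. However, $u_n\to1$, which is not a solution.

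## 6. Conclusions

Under Assumption 1, and provided that a solution exists, the convergence theorem of [10] follows from comparing the values of the second objective at $u_{n+1}$, $v_n$ and $u^*$. For small stepsizes, the two proximal steps multiply the distance to the solution by at most $e^{-\gamma\xi_n/2}$, while inertia adds at most $\epsilon_n$. This gives both strong convergence and the bound (6). The Lipschitz-type inequality is the only hypothesis on $f$ used outside $C$, and Example 1 shows that it cannot be confined to $C$.
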